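\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,natbib,setspace}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Piso}{\mathbb{P}^{iso}}
\newcommand{\diag}{\textnormal{diag}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]

\begin{document}
\onehalfspacing

\title[A Factor of Two]{A Factor of Two for the Oracle Causal Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The causal bootstrap of \citet{IM21} imputes missing potential outcomes by matching ranks. This isotone coupling maximizes the variance of the difference in means, which makes it least favorable in a Gaussian limit. We determine how far it can be from least favorable in finite samples. In a completely randomized or stratified experiment on the whole population, the probability that the estimation error leaves a given interval is at most twice its value under the isotone coupling of the same marginal distributions. No condition on the outcomes or the sample size is needed. If it is given the true marginals, the unstudentized causal bootstrap interval of nominal level $1-\alpha$ therefore covers with probability at least $1-2\alpha$. For $\alpha\leq 1/2$ this is the exact infimum over completely randomized experiments. For the t-ratio no finite factor exists. The proof represents randomization distributions as spectra of Hermitian matrices and uses the solution of Horn's problem.
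\end{abstract}

\maketitle

\section{Introduction}

The causal bootstrap, proposed by \citet{IM21}, builds confidence intervals for an average treatment effect by filling in the unobserved potential outcomes and repeating the random assignment. An experiment is informative about the marginal distribution of each potential outcome, but it does not reveal how the two are paired within units. The causal bootstrap pairs them by rank. This choice, the isotone coupling, is justified by the claim that it is least favorable. We ask how much of that claim survives when it is applied to exact coverage probabilities.

Two exact comparisons are known. The isotone coupling maximizes the variance of the difference in means \citep{AGL14}. More generally, it maximizes the expectation of every convex function of that estimator (Lemma B.1 in the December 2018 version of \citealp{IM21}). Combined with a central limit theorem, either fact makes the resulting intervals asymptotically conservative. Without one, neither fact bounds the probability of exceeding a bootstrap quantile, as we explain in Section \ref{sec:convex}. This matters in small experiments, and in large ones where a few units account for much of the variation in outcomes. We show that the isotone coupling can understate a tail probability by a factor of two, and never by more.

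We consider $n$ units with fixed potential outcomes $Y_i(0),Y_i(1)$ and no interference. Unit $i$ receives the treatment $W_i\in\{0,1\}$ and reveals $Y_i:=Y_i(W_i)$. The estimand is
\begin{equation}\label{eq:tau}
\tau:=\frac1n\sum_{i=1}^n\bigl(Y_i(1)-Y_i(0)\bigr).
\end{equation}
Our leading case is the completely randomized experiment, in which $n_1$ units chosen uniformly at random are treated and the other $n_0=n-n_1$ are controls. Until Section \ref{sec:sampling}, the $n$ units are the whole population and the assignment is the only source of randomness.

\subsection{Estimation Error and Coupling Error}

The population imputed by the causal bootstrap differs from the true one in two ways. Its marginal distributions are estimated, and its coupling is assumed. The first error is shared with every bootstrap method and, under regularity conditions, shrinks with the sample size. The second is specific to causal inference and is not removed by more data. To isolate it we study the \emph{oracle} causal bootstrap, which is given the true marginals, pairs them by rank, and enumerates all assignments.

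Table \ref{tab:eight} shows that coupling error alone can cause undercoverage. There are eight units, four of them treated, and each potential outcome consists of four zeros and four ones. In the isotone population $Y_i(0)=Y_i(1)$ for all $i$. In the actual population one unit is helped by the treatment and one is harmed. The actual population gives the difference in means $\hat\tau$ a smaller variance. Yet the oracle 95\% interval $\hat\tau\pm1/2$ misses $\tau=0$ for 4 of the 70 assignments, against 2 in the isotone population.

\begin{table}[ht]
\caption{Number of Assignments by Size of the Estimation Error}\label{tab:eight}
\begin{center}
\begin{tabular}{l|ccccc}
$|\hat\tau-\tau|$ & $0$ & $1/4$ & $1/2$ & $3/4$ & $1$\\ \hline
Isotone population & 36 & 0 & 32 & 0 & 2\\
Actual population & 18 & 36 & 12 & 4 & 0
\end{tabular}
\end{center}
\end{table}

Theorem \ref{thm:main} states that, for the unstudentized estimator, this doubling is the worst that can happen. Section \ref{sec:ci} derives the smallest valid one-sided critical value that depends only on the isotone randomization distribution. Section \ref{sec:designs} gives the lower bounds. For $\alpha\le1/2$ the worst-case error rate of the oracle interval with nominal error rate $\alpha$ is exactly $2\alpha$, and it is approached in experiments with one treated unit. Undercoverage persists in large balanced experiments, and it admits no multiplicative bound once the estimator is studentized. Section \ref{sec:sampling} extends the factor of two to populations drawn i.i.d. from an arbitrary distribution. For experiments on a sample from a larger finite population we obtain only a partial result.

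\subsection{Notation}

We write $D:=\hat\tau-\tau$ for the estimation error. The \emph{isotone population} pairs the $j$th largest value of $Y(0)$ with the $j$th largest value of $Y(1)$, separately within each stratum if there are strata. It has the same marginals, and hence the same $\tau$, as the actual population. We use $\PP$ and $\Piso$ for probabilities over the assignment in the actual and the isotone population. For a vector $x$, the decreasing rearrangement is $x^{\downarrow}$. For a Hermitian matrix $H$, the vector of eigenvalues in decreasing order is $\lambda(H)$. Intervals are closed and may be unbounded.

\section{The Isotone Coupling and Tail Probabilities}\label{sec:tail}

In this section we compare the exact distributions of $D$ in the actual and the isotone population. Allowing for strata requires no additional argument, so we do so from the start.

\begin{ass}\label{ass:design}\textbf{(Randomization)}
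The $n$ units are partitioned into $M\geq1$ strata. In each stratum a fixed number of units, at least one and fewer than all, is chosen uniformly at random for treatment. The choices are independent across strata.
\end{ass}

Complete randomization is the case $M=1$, and matched pairs are strata of size two.

\subsection{The Randomization Distribution of the Estimator}

Let $p_i$ be the treated fraction in the stratum of unit $i$. The estimator is the average of the within-stratum differences in means, weighted by stratum size,
\[
\hat\tau:=\frac1n\sum_{i=1}^n\left(\frac{W_iY_i}{p_i}-\frac{(1-W_i)Y_i}{1-p_i}\right).
\]
Subtracting (\ref{eq:tau}) gives
\begin{equation}\label{eq:D}
D=\sum_{i=1}^n(W_i-p_i)(a_i+b_i),\qquad a_i:=\frac{Y_i(1)}{np_i},\quad b_i:=\frac{Y_i(0)}{n(1-p_i)}.
\end{equation}
Thus $D$ is the sum of $a_i+b_i$ over the treated units, less a constant that does not depend on the coupling. Any real numbers $a_i,b_i$ arise from some population, and we often specify examples in these terms.

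There are $L$ equally likely assignments. We list the corresponding values of $D$ as $d_1\geq\dots\geq d_L$ for the actual population and $d_1^{iso}\geq\dots\geq d_L^{iso}$ for the isotone one. For $\beta\in[0,1)$ the oracle critical values are
\[
u(\beta):=d^{iso}_{\lfloor\beta L\rfloor+1},\qquad l(\beta):=d^{iso}_{L-\lfloor\beta L\rfloor}.
\]
Equivalently, $u(\beta)$ is the smallest $t$ with $\Piso(D>t)\leq\beta$, and $l(\beta)$ is the largest $t$ with $\Piso(D<t)\leq\beta$. The unstudentized oracle interval is
\[
CI^{iso}(1-\alpha):=\bigl[\hat\tau-u(\alpha/2),\ \hat\tau-l(\alpha/2)\bigr].
\]

\subsection{Least Favorable Coupling up to a Factor of Two}

Our main result holds for all real potential outcomes and all sample sizes.

\begin{thm}\label{thm:main}\textbf{(Tail Comparison)}
Suppose Assumption \ref{ass:design} holds. Then
\begin{equation}\label{eq:order}
d_k\leq\min_{1\leq i\leq k}\frac{d_i^{iso}+d_{k+1-i}^{iso}}2,\qquad k=1,\dots,L,
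\end{equation}
and for all real $s,t$,
\begin{equation}\label{eq:tail}
\PP\left(D>\frac{s+t}2\right)\leq\Piso(D>s)+\Piso(D>t).
\end{equation}
Inequality (\ref{eq:tail}) also holds with $-D$ in place of $D$. In particular, for every interval $I$,
\begin{equation}\label{eq:two}
\PP(D\notin I)\leq2\,\Piso(D\notin I).
\end{equation}
\end{thm}

Taking $I=[l(\alpha/2),u(\alpha/2)]$ gives the coverage guarantee.

\begin{cor}\label{cor:cover}\textbf{(Finite-Sample Coverage)}
Under Assumption \ref{ass:design}, $\PP\bigl(\tau\in CI^{iso}(1-\alpha)\bigr)\geq1-2\alpha$ for every $\alpha\in(0,1)$.
\end{cor}

The proof is in Appendix \ref{app:main}, and we describe the idea here. Inequality (\ref{eq:tail}) would follow from a union bound if $D$ were the average of two random variables that each have the isotone distribution. This is impossible in general. With two units, the isotone distribution can be uniform on $\{-1,1\}$ while the actual one is uniform on $\{-\theta,\theta\}$, for any $\theta\in(0,1)$. The average of two signs is never $\theta$. The representation does exist if random variables are replaced by matrices, and distributions by spectra. With $\rho:=\sqrt{1-\theta^2}$,
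\[
\begin{pmatrix}\theta&0\\0&-\theta\end{pmatrix}
=\frac12\begin{pmatrix}\theta&\rho\\ \rho&-\theta\end{pmatrix}
+\frac12\begin{pmatrix}\theta&-\rho\\ -\rho&-\theta\end{pmatrix},
\]
and both matrices being averaged have eigenvalues $\pm1$.

The same can be done for every population. The possible spectra of Hermitian matrices $A$, $B$ and $A+B$ form a convex set, which is symmetric in $A$ and $B$. It follows that $\diag(a+b)$ is the average of two matrices with spectrum $a^{\downarrow}+b^{\downarrow}$. A linear map then takes each of these matrices to one whose eigenvalues are the sums over all possible treatment groups. Weyl's inequality for the eigenvalues of a sum takes the place of the union bound.

\subsection{Related Literature}

Least favorable couplings were used for design-based inference by \citet{Rob88} for binary outcomes and by \citet{AGL14} in general. \citet{IM21} establish asymptotic validity of the causal bootstrap, and their published version adds a refinement when the true coupling is isotone. \citet{YZL24} extend these results to stratified experiments, with the refinement holding for couplings within $o(n^{-1/2})$ of the isotone one. \citet{BLJ25} compute variance-maximizing couplings for other designs by integer programming. \citet{CKW26} show that the limit of the t-ratio depends on the coupling when a few units dominate, and give asymptotic coverage floors for the Wald interval in balanced experiments. \citet{SBF26} construct nonasymptotic intervals from concentration inequalities for bounded outcomes.

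Two boundary cases of Theorem \ref{thm:main} are classical. With one stratum and one treated unit, $D$ is a sum of two variables with given marginals. The theorem then follows from the bounds of \citet{Mak82} and \citet{Rus82}, whose extremal coupling we reuse for Theorem \ref{thm:crit}. With matched pairs, $D$ is a weighted sum of independent signs, and (\ref{eq:two}) for symmetric intervals is the tail form of the contraction principle of \citet{Kah85}. To our knowledge no comparison of this kind was available for general completely randomized experiments, with any constant.

The matrix results we use are known. The convexity statement is a consequence of the conjecture of \citet{Hor62}, settled by \citet{Kly98} and \citet{KT99} and surveyed by \citet{Ful00}. Replacing the spectra of two summands by their average is the matrix counterpart of a Schur positivity statement conjectured by \citet{Oko97} and proved by \citet{LPP07}. The linear map is the additive compound, a standard tool in the theory of majorization \citep[Chapter 19]{MOA11}. Our contribution is to combine these into an inequality for randomization distributions.

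\subsection{Comparison to the Convex Order}\label{sec:convex}

The convex order result of Imbens and Menzel says that $(d_k^{iso})$ majorizes $(d_k)$. The bound it gives on a single quantile is
\[
d_k\leq\frac1k\sum_{i=1}^kd_i^{iso}=\frac1k\sum_{i=1}^k\frac{d_i^{iso}+d_{k+1-i}^{iso}}2.
\]
Inequality (\ref{eq:order}) replaces the average of these $k$ numbers by their minimum. A single extreme assignment can make the average arbitrarily large, whereas the minimum is at most $d^{iso}_{\lceil k/2\rceil}$.

For this reason Corollary \ref{cor:cover} cannot be derived from the convex order. A distribution with mass $1-\epsilon$ at $-\epsilon$ and mass $\epsilon$ at $1-\epsilon$ dominates the point mass at zero in convex order. The first exceeds $-\epsilon$ with probability $\epsilon$, and the second does so with probability one. Theorem \ref{thm:main} shows that for $\epsilon<1/2$ these cannot be the isotone and the actual distribution of an experiment.

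\section{Confidence Intervals}\label{sec:ci}

Corollary \ref{cor:cover} shows that halving the nominal error rate restores validity. This section gives the best correction that can be made from the isotone distribution alone, and then removes the oracle by test inversion.

\subsection{Critical Values}

For $\beta\in[0,1)$ define
\[
u^*(\beta):=\min_{0\leq\gamma\leq\beta}\frac{u(\gamma)+u(\beta-\gamma)}2,\qquad
l^*(\beta):=\max_{0\leq\gamma\leq\beta}\frac{l(\gamma)+l(\beta-\gamma)}2.
\]
Both depend only on the distribution of $D$ under $\Piso$. The choice $\gamma=\beta/2$ shows that $u^*(\beta)\leq u(\beta/2)$.

\begin{thm}\label{thm:crit}\textbf{(Optimal Critical Values)}
Suppose Assumption \ref{ass:design} holds and let $\beta\in[0,1)$.
\begin{itemize}
\item[(a)] $\PP(D>u^*(\beta))\leq\beta$ and $\PP(D<l^*(\beta))\leq\beta$.
\item[(b)] There is a completely randomized experiment with one treated unit that has the same isotone distribution of $D$ as the given experiment, and in which $\PP(D\geq u^*(\beta))>\beta$.
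\end{itemize}
\end{thm}

Consider any rule that computes an upper critical value from the isotone distribution and has error rate at most $\beta$ in all completely randomized experiments. By part (b), it returns at least $u^*(\beta)$ for every isotone distribution that can occur. The theorem does not exclude improvements that use further information, such as the treated fraction.

\subsection{Unknown Marginal Distributions}

Corollary \ref{cor:cover} does not survive plugging in estimated marginals. Suppose $Y_1(1)=1$ and all other potential outcomes are zero. With probability $n_0/n$ every observed outcome is zero, and the unstudentized bootstrap interval is $\{0\}$ although $\tau=1/n$. A feasible procedure with an exact guarantee is obtained by searching over marginals. For a candidate $\mu$ for the marginal distributions in all strata, write $\tau_\mu$, $u^*_\mu$ and $l^*_\mu$ for the quantities it implies.

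\begin{cor}\label{cor:invert}\textbf{(Test Inversion)}
Suppose Assumption \ref{ass:design} holds, and let $\hat{\mathcal M}$ be a data-dependent set that contains the true marginals with probability at least $1-\eta$. Then for $\alpha\in(0,1)$ the set
\[
\bigl\{\tau_\mu:\ \mu\in\hat{\mathcal M},\ \ l^*_\mu(\alpha/2)\leq\hat\tau-\tau_\mu\leq u^*_\mu(\alpha/2)\bigr\}
\]
contains $\tau$ with probability at least $1-\alpha-\eta$.
\end{cor}

This follows by applying Theorem \ref{thm:crit}(a) at the true marginals, together with the union bound of \citet{BB94}. If outcomes take $r$ known values in a completely randomized experiment, we can take $\eta=0$ and let $\hat{\mathcal M}$ consist of the $\binom{n_0+r-1}{r-1}\binom{n_1+r-1}{r-1}$ pairs of marginals compatible with the data. Unlike the permutation intervals of \citet{RH15} for binary outcomes, this involves no search over couplings, although the resulting set may be larger.

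\section{Worst-Case Designs}\label{sec:designs}

We next show that the bounds cannot be improved. All experiments in this section are completely randomized, and all probabilities are exact or are limits of exact values.

\subsection{Sharpness of the Factor}

We use three designs.
\begin{itemize}
\item Design I has arbitrary $n_0,n_1\geq1$ and binary outcomes. There are $n_1-1$ units with $(Y_i(0),Y_i(1))=(1,1)$, one with $(0,1)$, one with $(1,0)$, and $n_0-1$ with $(0,0)$. Table \ref{tab:eight} is the case $n_0=n_1=4$.
\item Design II has $n_1=1$ and depends on $\alpha\leq1/2$. Each of the values $(a_i,b_i)=(1,0)$, $(0,1)$, $(-1,0)$, $(0,-1)$ is taken by $\lfloor\alpha n/2\rfloor$ units. The other units have $(0,0)$.
\item Design III is intended for large $n_0$ and $n_1$. A fixed number $k\geq0$ of units have $(a_i,b_i)=(6,6)$. Four further units have $(1,0)$, $(-2,0)$, $(0,4)$ and $(0,-3)$, and the rest have $(0,0)$.
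\end{itemize}

\begin{thm}\label{thm:sharp}\textbf{(Sharpness)}
Let $e(\alpha):=\PP(\tau\notin CI^{iso}(1-\alpha))$.
\begin{itemize}
\item[(a)] For all $n_0,n_1\geq1$, Design I has a threshold $t$ with $\Piso(D>t)=1/L$ and $\PP(D>t)=2/L$.
\item[(b)] For every $\alpha\in(0,1/2]$, the supremum of $e(\alpha)$ over all completely randomized experiments and all populations is $2\alpha$. It is approached by Design II.
\item[(c)] Let $n\to\infty$ with $n_1/n\to p\in(0,1)$, and put $v:=p(1-p)$. If $2v<\alpha<1$, then Design III with $k=0$ has $e(\alpha)\to2v(2-v)$.
\item[(d)] Let $n_0=n_1\to\infty$. If $2^{-k-1}<\alpha<1$, then Design III has $\liminf e(\alpha)\geq\frac74\,2^{-k-1}$.
\end{itemize}
\end{thm}

Part (a) shows that the constant in (\ref{eq:two}) is optimal at every sample size and allocation, though it does so at an extreme level. Parts (c) and (d) concern fixed levels with both arms large. We do not know the exact worst case when both the level and the treated fraction are held fixed.

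Table \ref{tab:designs} reports the error rates of the nominal 95\% interval. The undercoverage is not caused by ties. For fixed $n$, the critical values and the values of $D$ are continuous in the outcomes, so an assignment for which the interval misses $\tau$ still misses after a small perturbation.

\begin{table}[ht]
\caption{Error Rates of the Nominal 95\% Oracle Interval}\label{tab:designs}
\begin{center}
\begin{tabular}{llcc}
Design & Experiment & Isotone population & Actual population\\ \hline
I & $n_0=n_1=4$ & 0.0286 & 0.0571\\
II & $n_0=39$, $n_1=1$ & 0.0500 & 0.1000\\
III, $k=0$ & $n\to\infty$, $p=0.025$ & 0.0488 & 0.0963\\
III, $k=4$ & $n_0=n_1\to\infty$ & 0.0313 & 0.0547
\end{tabular}
\end{center}
\end{table}

\subsection{Studentization}

Imbens and Menzel bootstrap the t-ratio $T:=\sqrt n\,D/\hat\sigma$, which is the usual route to an asymptotic refinement. Theorem \ref{thm:main} has no analog for this statistic. Call $\hat\sigma$ \emph{regular} if it is a continuous nonnegative function of the treated and control samples that vanishes exactly when both samples are constant. Neyman's standard error is regular. So is that of \citet{AGL14}, whose square is a positive combination of the two sample variances and a nonnegative comonotone covariance.

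\begin{prp}\label{prp:student}\textbf{(No Finite Factor for the t-Ratio)}
Let $n_0,n_1\geq2$ and let $\hat\sigma$ be regular. There are a population and a number $t$ such that $\hat\sigma>0$ for every assignment in both the actual and the isotone population, and
\[
\Piso(|T|>t)=0,\qquad\PP(|T|>t)\geq\frac{n_0n_1}{n(n-1)}.
\]
\end{prp}

In a balanced experiment the studentized oracle interval can therefore miss more than a quarter of the time, whatever its nominal level. The example places the outliers of the two potential outcomes on different units. It is a variant of the populations in Propositions 3.6 and 4.3 of \citet{CKW26}. It relies on dominant units and does not conflict with the asymptotic theory of \citet{IM21}.

\section{Sampling Uncertainty}\label{sec:sampling}

Imbens and Menzel consider two further sources of randomness. The population may be drawn from a distribution, and the experiment may include only part of the population. We take these in turn.

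\subsection{Populations Drawn from a Distribution}

The argument behind Theorem \ref{thm:main} also gives an inequality for sums of independent variables. It extends the real-valued contraction principle to summands that need not be symmetric or integrable.

\begin{thm}\label{thm:indep}\textbf{(Independent Pairs)}
Let $(A_j,B_j)$, $j=1,\dots,M$, be independent random vectors in $\mathbb R^2$ with marginal quantile functions $Q_j^A,Q_j^B$. Let $U_1,\dots,U_M$ be independent and uniform on $(0,1)$, and put
\[
Z:=\sum_{j=1}^M(A_j+B_j),\qquad Z^{iso}:=\sum_{j=1}^M\bigl(Q_j^A(U_j)+Q_j^B(U_j)\bigr).
\]
Then $\PP(Z>(s+t)/2)\leq\PP(Z^{iso}>s)+\PP(Z^{iso}>t)$ for all real $s,t$.
\end{thm}

For a distribution $F_{01}$ on $\mathbb R^2$ with marginals $F_0,F_1$, let $F_{01}^{iso}(y_0,y_1):=\min\{F_0(y_0),F_1(y_1)\}$. We write $\PP_{F_{01}}$ for probabilities when the $n$ pairs of potential outcomes are i.i.d. from $F_{01}$ and treatment is completely randomized, independently of them. The estimand is still (\ref{eq:tau}).

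\begin{cor}\label{cor:iid}\textbf{(I.I.D. Populations)}
For every $F_{01}$, all $n_0,n_1\geq1$ and every interval $I$,
\[
\PP_{F_{01}}(D\notin I)\leq2\,\PP_{F_{01}^{iso}}(D\notin I).
\]
The constant cannot be lowered for any $n_0,n_1$.
\end{cor}

The observed data have the same distribution under $F_{01}$ and $F_{01}^{iso}$. By conditioning, the corollary therefore also holds when $I$ is computed in any way from an independent experiment drawn from the same distribution. For such a procedure, the error rate under the isotone copula bounds the error rate under every copula up to a factor of two.

\subsection{Experiments on Part of the Population}

Now let $n$ units be sampled without replacement from a fixed population of size $N\geq n$, and let treatment be completely randomized within the sample. Here $\tau$ and the isotone population refer to all $N$ units, and $\hat\tau$ is the difference in means.

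\begin{prp}\label{prp:sample}\textbf{(Discrete Outcomes)}
If one of the two potential outcomes takes at most $r$ distinct values in the population, then for every interval $I$,
\[
\PP(D\notin I)\leq2^{\lceil\log_2r\rceil}\,\Piso(D\notin I).
\]
\end{prp}

The factor is again two if either potential outcome is binary. For general outcomes and $n<N$ we have not proved a bound with a universal constant. The estimation error then depends on the two potential outcomes separately, and not only through a weighted sum of them, so the matrix argument does not apply directly.

\appendix

\section{Proofs for Section \ref{sec:tail}}\label{app:main}

We use two published facts about Hermitian $q\times q$ matrices.
\begin{itemize}
\item[(W)] \emph{Weyl's inequality} \citep[equation (2)]{Ful00}. If $i+j-1\leq q$, then $\lambda_{i+j-1}(A+B)\leq\lambda_i(A)+\lambda_j(B)$.
\item[(H)] \emph{Convexity.} The set $\mathcal H_q$ of all triples $(\lambda(A),\lambda(B),\lambda(A+B))$ is a convex subset of $\mathbb R^{3q}$. Indeed, by Theorem 1 in \citet{Ful00}, it consists of the triples of weakly decreasing vectors that satisfy the trace identity and a finite list of linear inequalities.
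\end{itemize}

\begin{lem}\label{lem:mid}\textbf{(Midpoint Representation)}
For all $a,b\in\mathbb R^q$ there are Hermitian matrices $H',H''$ with
\[
\lambda(H')=\lambda(H'')=a^{\downarrow}+b^{\downarrow}\qquad\text{and}\qquad\diag(a+b)=\tfrac12(H'+H'').
\]
\end{lem}

\textsc{Proof:} Put $c:=a+b$ and $h:=a^{\downarrow}+b^{\downarrow}$. The matrices $\diag(a)$ and $\diag(b)$, taken in either order, show that $\mathcal H_q$ contains both $(a^{\downarrow},b^{\downarrow},c^{\downarrow})$ and $(b^{\downarrow},a^{\downarrow},c^{\downarrow})$. By (H) it contains their midpoint $(h/2,h/2,c^{\downarrow})$. Hence there are Hermitian $A,B$, each with spectrum $h/2$, whose sum has spectrum $c^{\downarrow}$. Choose a unitary $V$ with $V(A+B)V^*=\diag(c)$, and set $H':=2VAV^*$ and $H'':=2VBV^*$. \qed

\medskip

For the next two lemmas, let $G_1,\dots,G_M$ be disjoint finite sets and let $1\leq k_m\leq|G_m|$. Let $\mathcal S$ be the family of subsets of $\bigcup_mG_m$ that contain exactly $k_m$ elements of each $G_m$, and put $L:=|\mathcal S|$.

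\begin{lem}\label{lem:lift}\textbf{(Subset Sums as Eigenvalues)}
There is a real-linear map $\Gamma$ from tuples $(H_1,\dots,H_M)$ of Hermitian matrices of sizes $|G_1|,\dots,|G_M|$ to Hermitian operators on a space of dimension $L$, with the following property. If $H_m$ has eigenvalues $(h_i)_{i\in G_m}$ for each $m$, then the eigenvalues of $\Gamma(H_1,\dots,H_M)$, with multiplicity, are the sums $\sum_{i\in S}h_i$ for $S\in\mathcal S$.
\end{lem}

\textsc{Proof:} For a Hermitian $q\times q$ matrix $H$ and $1\leq k\leq q$, consider the operator
\[
\sum_{j=1}^k\mathrm{Id}^{\otimes(j-1)}\otimes H\otimes\mathrm{Id}^{\otimes(k-j)}
\]
on $(\mathbb C^q)^{\otimes k}$. It commutes with permutations of the factors, so it leaves the antisymmetric subspace $\Lambda^k\mathbb C^q$ invariant. Its restriction $H^{[k]}$ to that subspace is Hermitian and linear in $H$. Let $v_1,\dots,v_q$ be an orthonormal eigenbasis of $H$ with eigenvalues $h_1,\dots,h_q$. The vectors $v_{i_1}\wedge\dots\wedge v_{i_k}$ with $i_1<\dots<i_k$ form a basis of $\Lambda^k\mathbb C^q$, and they are eigenvectors of $H^{[k]}$ with eigenvalues $h_{i_1}+\dots+h_{i_k}$.

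On $\bigotimes_m\Lambda^{k_m}\mathbb C^{|G_m|}$ define
\[
\Gamma(H_1,\dots,H_M):=\sum_{m=1}^M\mathrm{Id}\otimes\dots\otimes H_m^{[k_m]}\otimes\dots\otimes\mathrm{Id},
\]
where $H_m^{[k_m]}$ acts on the $m$th factor. Tensor products of the eigenvectors just described form an eigenbasis indexed by $\mathcal S$, with the stated eigenvalues. \qed

\begin{lem}\label{lem:subset}\textbf{(Rearrangement of Subset Sums)}
Let $a_i,b_i$ be real numbers for $i\in\bigcup_mG_m$. On each $G_m$, let $(h_i)_{i\in G_m}$ be the sum of the decreasing rearrangements of $(a_i)_{i\in G_m}$ and $(b_i)_{i\in G_m}$. For $S$ uniform on $\mathcal S$ put
\[
X:=\sum_{i\in S}(a_i+b_i),\qquad X^{iso}:=\sum_{i\in S}h_i.
\]
List their values over $\mathcal S$ as $x_1\geq\dots\geq x_L$ and $y_1\geq\dots\geq y_L$. Then $x_{i+j-1}\leq(y_i+y_j)/2$ whenever $i+j-1\leq L$, and for all real $s,t$,
\[
\PP\bigl(X>(s+t)/2\bigr)\leq\PP(X^{iso}>s)+\PP(X^{iso}>t).
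\]
\end{lem}

\textsc{Proof:} Let $C_m$ be the diagonal matrix with entries $(a_i+b_i)_{i\in G_m}$. Lemma \ref{lem:mid} gives $C_m=(H_m'+H_m'')/2$, where $H_m'$ and $H_m''$ both have eigenvalues $(h_i)_{i\in G_m}$. By linearity,
\[
\Gamma(C_1,\dots,C_M)=\tfrac12\Gamma(H_1',\dots,H_M')+\tfrac12\Gamma(H_1'',\dots,H_M'').
\]
By Lemma \ref{lem:lift}, the left side has spectrum $(x_1,\dots,x_L)$, and each of the two terms on the right has spectrum $(y_1/2,\dots,y_L/2)$. The first claim is now (W).

For the second claim, let $i-1$ and $j-1$ be the numbers of values $y_\ell$ that exceed $s$ and $t$, respectively. The right side of the inequality equals $(i+j-2)/L$. If $i+j-1>L$, this is at least one and there is nothing to prove. Otherwise $y_i\leq s$ and $y_j\leq t$, so $x_{i+j-1}\leq(s+t)/2$. At most $i+j-2$ of the values $x_\ell$ then exceed $(s+t)/2$. \qed

\subsubsection*{Proof of Theorem \ref{thm:main}}
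Apply Lemma \ref{lem:subset} with the strata as the sets $G_m$, the treated units as $S$, and $a_i,b_i$ from (\ref{eq:D}). Within a stratum, $a_i$ and $b_i$ are fixed positive multiples of $Y_i(1)$ and $Y_i(0)$. The numbers $h_i$ are therefore the values of $a_i+b_i$ in the isotone population. Since $p_i$ is constant within strata, $\sum_ip_i(a_i+b_i)=\sum_ip_ih_i$. Subtracting this common constant from $X$ and $X^{iso}$ gives (\ref{eq:order}) and (\ref{eq:tail}).

Changing the sign of all outcomes changes the sign of $D$ and preserves the pairing by rank, so (\ref{eq:tail}) also holds for $-D$. Finally, apply these two inequalities with $s=t$ at the finite endpoints of $I$ and add them to obtain (\ref{eq:two}). \qed

\section{Proofs for Sections \ref{sec:ci} and \ref{sec:designs}}

\subsubsection*{Proof of Theorem \ref{thm:crit}}
The function $u$ takes finitely many values, so the minimum defining $u^*(\beta)$ is attained at some $\gamma$. Inequality (\ref{eq:tail}) with $s=u(\gamma)$ and $t=u(\beta-\gamma)$ gives $\PP(D>u^*(\beta))\leq\gamma+(\beta-\gamma)$. The same argument for $-D$ completes part (a).

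For part (b), write $y_i:=d_i^{iso}$ and $k:=\lfloor\beta L\rfloor+1\leq L$. We have $L\geq2$, and $\sum_iy_i=0$ because $D$ has mean zero. Let $\pi(i):=k+1-i$ for $i\leq k$ and $\pi(i):=i$ for $i>k$. Consider $L$ units, one of them treated, with $a_i=y_i/2$ and $b_i=y_{\pi(i)}/2$. By (\ref{eq:D}), the isotone distribution of $D$ is uniform on the list $y_1,\dots,y_L$. In the actual population $D=(y_i+y_{\pi(i)})/2$ when unit $i$ is treated.

For $i\leq k$, the value $\gamma=(i-1)/L$ lies in $[0,\beta]$ and gives $u(\gamma)=y_i$ and $u(\beta-\gamma)=y_{k+1-i}$. Hence $D\geq u^*(\beta)$ whenever one of the first $k$ units is treated. This event has probability $k/L>\beta$. \qed

\subsubsection*{Proof of Theorem \ref{thm:sharp}}
(a) Here $\tau=0$. The isotone population has $n_1$ units with outcomes $(1,1)$ and $n_0$ with $(0,0)$. If $j$ of the latter are treated, then $D=1-j(1/n_0+1/n_1)$. Exactly one assignment therefore has $D>t:=1-1/n_0-1/n_1$. In Design I, treat all units with outcomes $(1,1)$ and one of the two units with unequal outcomes. These two assignments give $D=1-1/n_0$ and $D=1-1/n_1$, and both values exceed $t$. By Theorem \ref{thm:main} there is no third such assignment.

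(b) The upper bound is Corollary \ref{cor:cover}. In Design II put $g:=\lfloor\alpha n/2\rfloor$, so that $4g\leq n$. Here $L=n$, and $D$ is the value of $a_i+b_i$ for the treated unit. In the isotone population this value is $2$ for $g$ units, $-2$ for $g$ units and zero otherwise. Hence $u(\alpha/2)=l(\alpha/2)=0$. In the actual population it is nonzero for $4g$ units, so $e(\alpha)=4g/n$, which tends to $2\alpha$ as $n\to\infty$.

(c) and (d) In Design III, label the units with $(a_i,b_i)=(6,6)$ as $1,\dots,k$. They keep these values in the isotone population. The other nonzero values of $a_i+b_i$ are $1,-2,4,-3$ in the actual population and $5,-5$ in the isotone one. Both lists sum to zero, so in either population
\[
D=12\sum_{i=1}^k(W_i-n_1/n)+\xi,
\]
where $\xi$ is the sum of the listed values over the treated units, and $|\xi|\leq5$. The treatment indicators of any fixed number of units converge in distribution to independent Bernoulli$(p)$ variables.

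In the isotone population, $\xi$ is positive with limiting probability $v$ and negative with limiting probability $v$. In the actual population, the subset sums of $\{1,4\}$ are $0,1,4,5$ and those of $\{2,3\}$ are $0,2,3,5$. Thus $\xi=0$ exactly when all or none of the four units are treated, and
\[
\PP(\xi\neq0)\to1-p^4-(1-p)^4=2v(2-v).
\]
If $k=0$ and $2v<\alpha<1$, then $u(\alpha/2)=l(\alpha/2)=0$ for large $n$. This proves (c).

For (d), we have $v=1/4$, and the limiting distribution of $\xi$ is symmetric. In the actual population each sign of $\xi$ therefore has limiting probability $7/16$. Because $|\xi|<12$, we have $D>6k$ exactly when units $1,\dots,k$ are all treated and $\xi>0$. Likewise $D<-6k$ exactly when they are all controls and $\xi<0$. Each of these two events has limiting probability $2^{-k}/4$ under $\Piso$ and $7\cdot2^{-k}/16$ under $\PP$. If $\alpha>2^{-k-1}$, then $u(\alpha/2)\leq6k$ and $l(\alpha/2)\geq-6k$ for large $n$, and (d) follows.

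For the last row of Table \ref{tab:designs}, where $k=4$, we also have $\Piso(D\geq24)\to3/64>0.025$. The critical values are therefore exactly $\pm24$ for large $n$, and the two error rates tend to $1/32$ and $7/128$. \qed

\subsubsection*{Proof of Proposition \ref{prp:student}}
For $\epsilon\in(0,1/n)$ let
\[
Y_i(1)=2\cdot\mathbf 1\{i=1\}+\epsilon i,\qquad Y_i(0)=\mathbf 1\{i=2\}+\epsilon i,
\]
so that $\tau=1/n$. Each potential outcome takes $n$ distinct values, so $\hat\sigma>0$ for every assignment under either coupling.

As $\epsilon\to0$, the isotone population converges to one in which a single unit has $(Y_i(0),Y_i(1))=(1,2)$ and all other outcomes are zero. In that limit, one of the two observed samples is nonconstant for every assignment. By continuity, and because there are finitely many assignments, there is a $t$ with $\Piso(|T|>t)=0$ for all small $\epsilon$.

In the actual population, consider the assignments with $W_1=0$ and $W_2=1$. They have total probability $n_0n_1/(n(n-1))$. For each of them all observed outcomes tend to zero, so $\hat\sigma\to0$ and $D\to-1/n$. Hence $|T|>t$ for all of them once $\epsilon$ is small enough. \qed

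\section{Proofs for Section \ref{sec:sampling}}

\subsubsection*{Proof of Theorem \ref{thm:indep}}
Suppose first that each $(A_j,B_j)$ is uniform on a finite list of points, with repetitions allowed. Then $(Q_j^A(U_j),Q_j^B(U_j))$ is uniform on the list obtained by pairing the two coordinates by rank. The claim is Lemma \ref{lem:subset}, with $G_j$ indexing the $j$th list and $k_j=1$.

In general, choose distributions of this form that converge weakly to the law of $(A_j,B_j)$. Almost every sequence of empirical distributions will do. Their marginal quantile functions converge almost everywhere, so the corresponding sums $Z_\nu$ and $Z_\nu^{iso}$ converge in distribution to $Z$ and $Z^{iso}$. For $\epsilon>0$ the portmanteau theorem gives
\begin{align*}
\PP\Bigl(Z>\frac{s+t}2+\epsilon\Bigr)
&\leq\liminf_\nu\PP\Bigl(Z_\nu>\frac{s+t}2+\epsilon\Bigr)\\
&\leq\limsup_\nu\bigl\{\PP(Z_\nu^{iso}\geq s+\epsilon)+\PP(Z_\nu^{iso}\geq t+\epsilon)\bigr\}\\
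&\leq\PP(Z^{iso}>s)+\PP(Z^{iso}>t).
\end{align*}
Letting $\epsilon\to0$ completes the proof. \qed

\subsubsection*{Proof of Corollary \ref{cor:iid}}
Condition on the assignment and put $(A_i,B_i):=(W_i-n_1/n)(a_i,b_i)$. These pairs are independent, and $D=\sum_i(A_i+B_i)$ by (\ref{eq:D}). Multiplying both coordinates of a comonotone pair by numbers of the same sign leaves it comonotone. The variable $Z^{iso}$ of Theorem \ref{thm:indep} therefore has the conditional distribution of $D$ under $F_{01}^{iso}$. Apply that theorem to $D$ and to $-D$ with $s=t$, and average over assignments.

For sharpness, let $Y_i(0)$ and $Y_i(1)$ be independent Bernoulli$(\epsilon)$ variables. Under either coupling, outside an event of probability $O(\epsilon^2)$, at most one unit has a nonzero potential outcome. In that case $D>0$ exactly when such a unit exists and is treated. Thus $\PP_{F_{01}}(D>0)=2n_1\epsilon+O(\epsilon^2)$ and $\PP_{F_{01}^{iso}}(D>0)=n_1\epsilon+O(\epsilon^2)$. The ratio tends to two as $\epsilon\to0$. \qed

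\subsubsection*{Proof of Proposition \ref{prp:sample}}
Exchanging the roles of the two arms if necessary, assume that $Y(1)$ takes at most $r$ values. Put $a_i:=Y_i(1)/n_1$ and $b_i:=Y_i(0)/n_0$. Each unit has one of three statuses, treated, control or unsampled, and accordingly contributes $a_i$, $-b_i$ or zero to $\hat\tau$. It suffices to treat upper tails, since lower tails follow by a change of sign.

Call a \emph{round} the following operation: choose disjoint pairs of units $(i,j)$ with $a_i>a_j$ and $b_i\leq b_j$, and exchange $b_i$ and $b_j$ within each pair. We claim that $\PP(D>t)$ before a round is at most twice its value afterwards. Condition on the statuses of the unpaired units and on the unordered pair of statuses within each pair. Because statuses are exchangeable, the orders within the pairs are conditionally independent and uniform. If the two statuses in a pair are equal, or if one of them is unsampled, the round does not change the conditional distribution of that pair's contribution. In each remaining pair one unit is treated and the other is a control. If $i$ is treated, the contribution is $a_i-b_j=(a_i+b_i)-(b_i+b_j)$, and the round leaves $b_i+b_j$ unchanged. The round puts each such pair in isotone order. Lemma \ref{lem:subset}, with these pairs as the sets $G_m$ and with $k_m=1$, gives the factor two for their total contribution at every threshold. Adding the conditionally independent contribution of the other units and averaging proves the claim.

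It remains to reach the isotone population in $\lceil\log_2r\rceil$ rounds. We maintain a partition of the units into blocks, each a union of consecutive level sets of $a$, such that all values of $b$ in a higher block are at least as large as all those in a lower block. We start with a single block. In each round, every block with $\ell\geq2$ levels is split into the set $G$ of units in its top $\lceil\ell/2\rceil$ levels and the remainder. Let $J$ be a set of $|G|$ units of the block with the largest values of $b$. Pair the units of $G\setminus J$ with those of $J\setminus G$ and exchange their values of $b$. Doing this in all blocks at once is a round, and afterwards $G$ holds the largest values of $b$ in its former block. After $\lceil\log_2r\rceil$ rounds each block is a single level set, so the population is isotone. \qed

\end{document}
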